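# Efficiency Bounds and Faster than Root-n Estimation under the Function-on-Scalar Linear Model with Covariate Measurement Error

Claude

*Autonomous unpublished manuscript*

**Abstract:** Debiased least squares estimates a function-on-scalar linear model with error-prone covariates at the root-$n$ rate, using only the covariance $\Sigma$ of the measurement error. We determine how much better one can do with a fixed number of normal covariates, when each response is observed in Gaussian white noise at $m\to\infty$ time points and $m=o(n)$. If the $d$ error-prone covariates have linearly independent coefficient functions, we obtain a local minimax variance bound for every error law with finite variance. The bound replaces $\Sigma$ by an effective covariance that can tend to zero. It is attainable uniformly over unknown laws with bounded $\nu$th moment, $\nu\ge2$, if and only if $m^{1+d/2+d/\nu}=o(n)$. For independent uniform reading errors we also allow known linear relations among the coefficient functions. With known noise laws and $m^{3/2}=o(n)$, the minimax squared error for time-averaged effects is then of order $1/(n\sqrt m)$, $1/(n\log m)$ or $1/n$, according to a sparsity index of the relations.

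*Key words and phrases:* adaptive estimation, Fisher information, function-on-scalar regression, measurement error, minimax lower bound.

## 1. Introduction

Function-on-scalar regression relates a response curve to a vector of scalar predictors (Ramsay and Silverman, 2005). For precisely measured predictors, estimation and variable selection are well developed; see Wang et al. (2007), Zhu et al. (2012) and Chen et al. (2016).

Sun and Yi extended this theory to predictors with additive measurement error. They debiased the least squares loss by means of the error covariance $\Sigma$ and added a group penalty. They proved selection consistency, the $L_2$ rate $n^{-1/2}$ and a pointwise normal limit, but gave no lower bound. Their data example includes skinfold thicknesses read from calipers. A uniform law is a natural model for such reading errors, and a method based on $\Sigma$ alone cannot exploit it.

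Efficiency under measurement error has been studied for scalar responses, at the root-$n$ rate, by Bickel and Ritov (1987) and Tsiatis and Ma (2004). Without covariate error, adaptation to an unknown noise law goes back to Stone (1975) and Bickel (1982). The work closest to ours is Gupta et al. (2023). For the center of a symmetric univariate law with unit variance, they attained the Fisher information of the law smoothed by a Gaussian of radius at least about $n^{-1/13}$, and they asked about regression analogues. Compton and Valiant (2025) and Compton and Schramm (2026) obtained adaptive rates, up to logarithms, for location and regression under shape restrictions that cover smoothed uniform noise. Compton and Valiant (2025) also used randomly placed fine structure to prove that adaptation can fail. We know of no earlier efficiency bound for the model of Sun and Yi.

Our starting point is that a curve observed at $m$ points measures the true covariates, up to an unknown linear map, with precision $m^{-1/2}$. The measurement error then acts as regression noise, smoothed at a radius fixed by the time grid. We develop this for a fixed number of covariates, Gaussian white response noise and $m\to\infty$. The following summary takes the covariates to be normal.

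First, for linearly independent coefficient functions and $m=o(n)$, we derive a variance bound for every error law with finite variance. It improves on all three terms of the variance of Sun and Yi, and it can be $o(1/n)$. Secondly, we find the exact condition on $m$, with no logarithmic gap, under which the bound is attained uniformly over unknown laws with a bounded moment. For one error-prone covariate and bounded variance, the critical smoothing radius is $n^{-1/4}$. Finally, for known uniform errors, known response variance and $m^{3/2}=o(n)$, we show that known linear relations among the coefficient functions produce exactly three minimax rates. The root-$n$ rate is optimal in only one of the three cases.

Section 2 gives the model, and Section 3 introduces the bound and the estimator. Section 4 states the main theorems, Section 5 treats reading errors, and Section 6 discusses limitations. All proofs are in the Supplementary Material.

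## 2. Function-on-Scalar Model

### 2.1 Model and Notation

Let $X_i\in\mathbb R^s$ contain the active covariates of subject $i$, of which the first $d\ge1$ are error-prone. Let $Y_i\in\mathbb R^m$ be the response on the grid $t_1,\dots,t_m$, and put $B=[\beta(t_1),\dots,\beta(t_m)]$. We observe $n$ independent copies of $(Y_i,X_i^*)$, where

$$Y_i=B^\top X_i+\varepsilon_i,\qquad X_i^*=X_i+JU_i,\qquad J=(I_d,0)^\top. \tag{2.1}$$

Here $X_i$, $U_i$ and $\varepsilon_i\sim N(0,\sigma^2I_m)$ are independent, and $U_i$ has law $G$ and covariance $\Sigma$. Write $\Sigma_X=\mathrm{Cov}(X_i)$, $\Omega=\Sigma_X^{-1}$ and $B_E=J^\top B$. For a set $\mathcal S$ of time points, $B_{E,\mathcal S}$ is $B_E$ with the columns outside $\mathcal S$ set to zero. The Euclidean and operator norms are $|\cdot|$ and $\|\cdot\|$.

The numbers $s$, $d$ and $\sigma>0$ are fixed, and $m\to\infty$ with $n$. Everything else may depend on $n$, subject to the following conditions with a fixed constant $C_0$.

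**Assumption A.** $EX_i=0$, $\Sigma_X\succeq I/C_0$ and $E\exp(|X_i|^2/C_0)\le C_0$.

**Assumption B.** $\max_k|\beta(t_k)|\le C_0$. Further, $B_{E,\mathcal S}B_{E,\mathcal S}^\top\succeq|\mathcal S|I/C_0$ when $\mathcal S$ is the whole grid, and when $\mathcal S$ is a given subset $\mathcal A$ of $\lceil m^{1/3}\rceil$ points.

**Assumption C.** $EU_i=0$ and $E|U_i|^\nu\le C_0$ for a given $\nu\ge2$.

Assumption B holds for large $m$ if $\beta$ is fixed and continuous, $\beta_1,\dots,\beta_d$ are linearly independent, and both grids are evenly spaced.

Our targets are

$$\theta=\sum_{k=1}^m w_k\beta_j(t_k)=e_j^\top Bw,\qquad w\ne0,$$

and we write $b=B_Ew$. Weights with $m|w|^2=O(1)$ give time-averaged effects. For a B-spline basis $\phi(t)$ with design matrix $\Phi$, the weights $w(t)=\Phi(\Phi^\top\Phi)^{-1}\phi(t)$ give the spline approximation to $\beta_j(t)$.

### 2.2 Debiased Least Squares Estimation

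Take $w=w(t)$. Up to spline approximation of $b$, the asymptotic variance in equation (5.25) of Sun and Yi is

$$\frac1n\Big[(\Omega_{jj}+\tilde\Omega_{jj})\sigma^2|w|^2+\Omega_{jj}\,b^\top\Sigma b+\mathrm{Var}\{(e_j^\top\Omega JU_i)(U_i^\top b)\}\Big], \tag{2.2}$$

where $\tilde\Omega=\Omega J\Sigma J^\top\Omega$. Without measurement error, the variance is $\Omega_{jj}\sigma^2|w|^2/n$. The last two terms of (2.2) do not decrease as the grid becomes denser.

## 3. Measurement Error and Efficient Estimation

### 3.1 Measurement Error Effects

The residual curve at the true parameter is $Y_i-B^\top X_i^*=\varepsilon_i-B_E^\top U_i$. Least squares applied to this one curve recovers $U_i$ up to a normal error with covariance

$$\Gamma=\sigma^2(B_EB_E^\top)^{-1},$$

whose eigenvalues are of order $1/m$. For a density $f$, call $\psi=-\nabla\log f$ its score and $\int\psi\psi^\top f$ its information. Let $\mathcal I$ be the information of $G*N(0,\Gamma)$, and define

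$$\Sigma_{\rm eff}=\mathcal I^{-1}-\Gamma,\qquad v_n=\frac{\Omega_{jj}}n\big(\sigma^2|w|^2+b^\top\Sigma_{\rm eff}\,b\big). \tag{3.3}$$

The Cramér–Rao inequality and monotonicity under convolution give $(\Sigma+\Gamma)^{-1}\preceq\mathcal I\preceq\Gamma^{-1}$. Hence $0\preceq\Sigma_{\rm eff}\preceq\Sigma$. Compared with (2.2), the variance $v_n$ drops $\tilde\Omega_{jj}$, replaces $\Sigma$ by $\Sigma_{\rm eff}$, and has no third term.

### 3.2 Estimation and Variable Selection

Put

$$\alpha=1+\frac d2+\frac d\nu .$$

Let $\alpha_*=\alpha$ if $X_i$ is assumed normal, and $\alpha_*=\max(\alpha,2)$ otherwise. Set $\epsilon=\max(1/m,\,m^{\alpha_*}/n)$ and $N=\lceil n\epsilon^{1/(d+4)}\rceil$. Split the subjects into groups of sizes $N$, $N$ and $n-2N$, with sample averages $P_1$, $P_2$ and $P_3$.

*Pilot estimator.* As in factor analysis (Madansky, 1964), we use the other responses as instruments. Let $F^{(k)}$ consist of the precisely measured covariates and of $m^{-1/2}Y(t_l)$ for $l\neq k$. The $k$th column of $\tilde B$ minimizes $|P_1[F^{(k)}\{Y(t_k)-X^{*\top}\beta\}]|$ over $\beta$.

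*Reconstruction of the errors.* Define

$$r_i=Y_i-\tilde B^\top X_i^*,\qquad L_{\mathcal S}=(\tilde B_{E,\mathcal S}\tilde B_{E,\mathcal S}^\top)^{-1}\tilde B_{E,\mathcal S}.$$

Write $L_0$ when $\mathcal S$ is the whole grid and $L$ when $\mathcal S=\mathcal A^c$. Put

$$R_i=-Lr_i,\qquad \tilde X_i=X_i^*+JL_0r_i,\qquad Z_i=X_i^*+JL_{\mathcal A}r_i .$$

Thus $R_i$ estimates $U_i$, while $\tilde X_i$ and $Z_i$ estimate $X_i$. The variables $R_i$ and $Z_i$ use disjoint time points.

*Score estimation.* Let $\mathcal K$ be a smooth kernel supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,\lceil2\nu\rceil-1$. Put $T=(m^{\nu/2}N)^{1/(d+\nu)}$ and $h=h(y)=\{(1+|y|)/T\}^{1/4}$, and define

$$\hat f(y)=h^{-d}P_2\,\mathcal K\Big(\frac{y-\sqrt mR}h\Big),\qquad \hat g(y)=h^{-d-1}P_2\,(\nabla\mathcal K)\Big(\frac{y-\sqrt mR}h\Big).$$

If $1+|y|\le T$ and $\hat f(y)>0$, let $\check\psi(y)$ be the projection of $-\hat g(y)/\hat f(y)$ onto the centered ball of radius $1/h$. Otherwise let $\check\psi(y)=0$. Set $\hat\psi(x)=\sqrt m\,\check\psi(\sqrt m\,x)$.

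*Update.* Writing $\hat\psi$ for $\hat\psi(R)$, define

$$\hat D=(P_3\hat\psi\hat\psi^\top)^{-1}(P_3\hat\psi Z^\top)(P_3\tilde XZ^\top)^{-1},$$

$$\hat B=\tilde B-\hat D^\top\tilde B_E+(P_3\tilde X\tilde X^\top)^{-1}P_3\{\tilde X(r+\tilde B_E^\top R)^\top\},\qquad\hat\theta=e_j^\top\hat Bw. \tag{3.4}$$

If $G$ and $\sigma^2$ are known, we instead take $\hat\psi$ to be the score of $G*N(0,\sigma^2LL^\top)$, projected onto the ball of radius $(mN)^{1/4}$. We then replace $\alpha$ by $3/2$ in the definition of $\alpha_*$.

When inactive covariates are present, we apply (3.4) after any consistent selector, such as that of Sun and Yi under their conditions. The result equals (3.4) with probability tending to one. Our lower bounds are unaffected by appending inactive covariates whose surrogates are independent of all other variables.

## 4. Theoretical Properties

Infima below are over all estimators, and $\theta$ and $v_n$ are evaluated at the model generating the data. The first result holds even if $G$ is known.

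**Theorem 1.** *Suppose that Assumptions A–C hold, $X_i$ is normal, and $m=o(n)$. For every $K>0$ there is a one-parameter family $\mathcal P_n$ through the given model such that*

$$\liminf_{n\to\infty}\ \inf_{\check\theta}\ \sup_{\mathcal P_n}E\min\Big\{\frac{(\check\theta-\theta)^2}{v_n},\,5K^2\Big\}\ge\frac{K^2}{K^2+\pi^2}.$$

*Along $\mathcal P_n$, the covariates are normal, $G$ and $\sigma^2$ are fixed, and $\Sigma_X$ and the $\beta(t_k)$ change by $O(n^{-1/2})$, uniformly in $k$.*

The right side tends to one as $K\to\infty$. The next theorem attains this constant.

**Theorem 2.** *Suppose that Assumptions A–C hold and $m^{\alpha_*}=o(n)$, with $\alpha_*$ as defined in Section 3.2 for unknown or known noise laws. For every sequence of nonzero weights, the estimator (3.4) satisfies*

$$(\hat\theta-\theta)/\sqrt{v_n}\ \xrightarrow{d}\ N(0,1).$$

Because $G$ may change with $n$, this convergence is uniform over the laws in Assumption C. They may be discrete or singular, and their components may be dependent. The condition $m^\alpha=o(n)$ cannot be weakened.

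**Theorem 3.** *Fix a positive definite $\Sigma$ and $\nu\ge2$. Take normal covariates and a matrix $B$ satisfying Assumptions A and B, and weights with $m|w|^2=O(1)$ and $\liminf|b|>0$. Put $\rho_n=m^\alpha/n$. In each case below there is a family $\mathcal P_n$ with normal covariates and $\mathrm{Cov}(U_i)=\Sigma$, satisfying Assumptions A–C with a constant free of $n$, that has the stated property.*

*(i) If $\liminf\rho_n>0$, then for some finite $K$,*

$$\liminf_{n\to\infty}\ \inf_{\check\theta}\ \sup_{\mathcal P_n}E\min\{(\check\theta-\theta)^2/v_n,\,K\}>1 .$$

*(ii) If $\rho_n\to\infty$, put $\kappa_n=\min\{m,\rho_n^{\nu/(2\nu+d)}\}$. There are constants $c,C>0$ such that, for large $n$, $v_n\le C/(n\kappa_n)$ throughout $\mathcal P_n$, and yet*

$$\inf_{\check\theta}\ \sup_{\mathcal P_n}P(|\check\theta-\theta|\ge cn^{-1/2})\ge c .$$

For normal covariates, the bound is therefore uniformly attainable exactly when $m^\alpha=o(n)$. Normality is unnecessary for attainment if $d\ge2$ or $\nu=2$, since then $\alpha\ge2$. In the range $n^{1/\alpha}\ll m\ll n^{2/3}$, the bound is attainable for normal covariates when the noise laws are known. The failure in that range is thus due to ignorance of $G$.

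Now consider the spline estimator $\hat\beta_j(t)=e_j^\top\hat Bw(t)$ with $M$ knot intervals.

**Corollary 1.** *Assume the conditions of Theorem 2. Suppose that, uniformly over a compact time interval, $\beta(t)$ is bounded, $|w(t)|^2=O(M/m)$ and $|Bw(t)-\beta(t)|=O(M^{-q})$. Then*

$$\|\hat\beta_j-\beta_j\|_{L_2}^2=O_p\Big(\frac{\|\Sigma_{\rm eff}\|}n+\frac M{nm}+M^{-2q}\Big).$$

The conditions on $w(t)$ are standard for evenly spaced knots and grids with $M=o(m)$, when $\beta$ has $q$ continuous derivatives and the spline order is at least $q$ (Zhou et al., 1998).

**Remark 1.** Let $d=1$ and fix $G$, with Fisher information $I(G)\in(0,\infty]$. Facts (F1) and (F2) in Section S1 give $\Sigma_{\rm eff}\to1/I(G)$. The limit is $\Sigma$ for normal errors and $\Sigma/2$ for Laplace errors. Under the conditions of Theorems 1 and 2, a time-averaged effect with $\liminf|b|>0$ can be estimated faster than root-$n$ exactly when $I(G)=\infty$.

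**Remark 2.** For one uniform error, $\Sigma_{\rm eff}\asymp m^{-1/2}$ by Section S5. Take normal covariates, $\nu=q=4$, $m\asymp n^{1/2}$ and $M\asymp n^{1/5}$. Corollary 1 then improves the $L_2$ rate from $n^{-1/2}$ to $n^{-5/8}$, with an estimator that knows neither $G$ nor $\Sigma$.

## 5. Application to Reading Errors

Let $s=d$, and let the components of $U_i$ be independent and uniform on fixed, known, centered intervals. We now drop linear independence. Suppose that $\beta(t)$ takes values in a fixed, known, nonzero subspace $\mathcal V\subset\mathbb R^d$, with orthonormal basis matrix $V$.

Let $k_{\mathcal V}$ be the least $k$ such that $\mathcal V$ is spanned by vectors with at most $k$ nonzero entries. Define

$$\gamma_m=\begin{cases}\sqrt m,&k_{\mathcal V}=1,\\ \log m,&k_{\mathcal V}=2,\\ 1,&k_{\mathcal V}\ge3.\end{cases}$$

**Theorem 4.** *In this setting, suppose that Assumption B holds with $V^\top B$ in place of $B_E$.*

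*(i) Let Assumption A hold and $\sigma^2$ be known. Suppose that $m^2=o(n)$, or that $X_i$ is normal and $m^{3/2}=o(n)$. Then (3.4), computed from $(Y_i,V^\top X_i^*)$ with the known error law and multiplied by $V$, estimates every $\theta$ with $m|w|^2=O(1)$ at the rate $O_p\{(n\gamma_m)^{-1/2}\}$.*

*(ii) For every such $B$ there are an index $j$, weights with $m|w|^2=O(1)$, and a family $\mathcal P_n$ through $B$ of such models with normal covariates, for which*

$$\inf_{\check\theta}\ \sup_{\mathcal P_n}P\{|\check\theta-\theta|\ge c(n\gamma_m)^{-1/2}\}\ge c$$

*for some $c>0$ and all large $n$. If $\beta$ is a fixed continuous function whose values span $\mathcal V$, the same bound holds for the $L_2$ error of any estimator of $\beta_j$.*

For three covariates, the theorem gives the following rates.

| Relations among the coefficient functions | Minimax squared error |
|---|---|
| none | $1/(n\sqrt m)$ |
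| $\beta_3=\beta_1+\beta_2$ | $1/(n\log m)$ |
| $\beta_1=\beta_2=\beta_3$ | $1/n$ |

In the last case, the $L_2$ rate of Sun and Yi cannot be improved, however dense the grid.

## 6. Discussion

With a densely observed response, the cost of measurement error is governed by $\Sigma_{\rm eff}$, which can be far smaller than $\Sigma$. Two things limit the gain. The sample must be large enough to learn the error law at the scale $m^{-1/2}$. For reading errors, an improvement in rate also requires that the coefficient functions isolate the errors singly or in pairs.

Several restrictions remain. We have not treated correlated response errors, which Sun and Yi allow, or a diverging number of covariates. For nonnormal covariates with $d=1$ and $\nu>2$, attainment is proved only for $m^2=o(n)$, leaving the range $n^{1/2}\lesssim m\ll n^{1/\alpha}$ open. The logarithmic gain in Theorem 4 is proved for known $\mathcal V$. All results are asymptotic, and we have not studied the numerical performance of (3.4).

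## Supplementary Material

Constants $c,C>0$ do not depend on $n$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random quantity.

### S1. Preliminary Results

We use three standard facts.

**(F1)** If $V_1$ and $V_2$ are independent and $V_1$ has score $\psi_1$, then $V_1+V_2$ has score $E\{\psi_1(V_1)\mid V_1+V_2\}$. Information is convex in the law. It does not increase under convolution or under reduction of the data to a statistic.

**(F2)** The information of a random vector $V_1$ in direction $u$ equals
$$\sup_\varphi\{2E\partial_u\varphi(V_1)-E\varphi(V_1)^2\},$$
where $\varphi$ ranges over smooth compactly supported functions. This follows by integration by parts; see also Huber (1981, Section 4.4).

**(F3)** Suppose that the density of the data is smooth in $\tau\in[-\tau_0,\tau_0]$, with information at most $I_*$. Let $\theta(\tau)$ be smooth with $|\theta'|\ge\theta_*$. The van Trees inequality with a squared-cosine prior (Gill and Levit, 1995) gives

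$$\sup_\tau E(\check\theta-\theta)^2\ge\theta_*^2/(I_*+\pi^2/\tau_0^2).$$

Projecting $\check\theta$ onto the range of $\theta$ shows that the loss may be truncated at the squared length of that range. If this squared length and the bound both have order $a^2$, it follows that $\sup_\tau P(|\check\theta-\theta|\ge ca)\ge c$.

**Lemma 1.** *Let $Q$ be any random vector of fixed dimension, let $W\sim N(0,I)$, and let $X$ satisfy Assumption A, all independent. For a symmetric matrix $H$ and a matrix $A$, put $\delta=\|H\|+\|A\|^2$. Let $\psi_0$ and $\psi_1$ be the scores of*

$$V_0=Q+W,\qquad V_1=Q+(I+H)^{1/2}W+AX.$$

*If $\delta$ is below a small constant, the following hold with $C$ independent of $Q$.*

*(i) $\|\psi_1(V_1)-\psi_0(V_1)\|_2\le C\delta$, and $\big|\|u^\top\psi_1(V_1)\|_2-\|u^\top\psi_0(V_0)\|_2\big|\le C\delta|u|$.*

*(ii) If $H=0$, then*

$$\|E(X\mid V_1)-\Sigma_XA^\top\psi_1(V_1)\|_2\le C\|A\|^2,\qquad \|E(XX^\top\mid V_1)-\Sigma_X\|_8\le C\|A\|.$$

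*The first left side in (ii) is zero when $X$ is normal.*

*Proof.* Let $\ell_x$ be the density of $N(Ax,I+H)$ relative to $N(0,I)$, and put $\ell=E\ell_X$. Taylor expansion gives

$$|\ell_x(y)-1-y^\top Ax|+|\nabla\ell_x(y)-Ax|\le C\delta e^{c(|x|^2+|y|^2)},\qquad 1/\ell_x(y)\le Ce^{c(|x|^2+|y|^2)}.$$

Here $c$ can be made as small as we wish by restricting $\delta$. Since $EX=0$, Assumption A and Jensen's inequality yield

$$\|\ell(W)-1\|_{16}+\|\nabla\ell(W)\|_{16}\le C\delta,\qquad\|1/\ell(W)\|_{16}\le C.$$

(i) The density ratio of $V_1$ to $V_0$ is $\rho=E\{\ell(W)\mid V_0\}$, and $\psi_0=E(W\mid V_0)$. Differentiating the two convolutions gives

$$\nabla\rho=E[\nabla\ell(W)-W\{\ell(W)-1\}\mid V_0]+(\rho-1)\psi_0 .$$

Under the law of $V_0$, therefore, $\|\nabla\rho\|_4\le C\delta$ and $\|1/\rho\|_2\le C$. Since $\psi_1-\psi_0=-\nabla\rho/\rho$, the first claim follows from $E(|\nabla\rho|^2/\rho)\le C\delta^2$. The second follows from the first and from $\|(\sqrt\rho-1)u^\top\psi_0\|_2\le C\delta|u|$.

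(ii) By (F1) and conditional Jensen, it suffices to take $Q=0$. Then $E(X\mid V_1=y)=E\{X\ell_X(y)\}/\ell(y)$. The expansions above give

$$E\{X\ell_X(y)\}=\Sigma_XA^\top y+O(\|A\|^2),\qquad \ell\psi_1=y\ell-\nabla\ell=y+O(\|A\|^2)$$

in Gaussian $L^8$. They also give $E\{(XX^\top-\Sigma_X)\ell_X(y)\}=O(\|A\|)$ in Gaussian $L^{16}$. Hölder's inequality and the bound on $1/\ell$ prove both estimates. For normal $X$, the stated identity is the normal regression formula. ∎

Apply Lemma 1(i) after multiplying by $\Gamma^{-1/2}$, and use $\mathcal I\succeq cI$. Then the information $\mathcal I'$ of $U+N(0,\Gamma')+DX$ satisfies

$$\mathcal I^{-1/2}\mathcal I'\mathcal I^{-1/2}\to I\quad\text{whenever}\quad\|\Gamma^{-1/2}\Gamma'\Gamma^{-1/2}-I\|+m\|D\|^2=o(m^{-1/2}). \tag{S.1}$$

Rates without logarithms for Gaussian mixture scores under a moment bound appear in arXiv:2612.20249. We prove the version we need, for our bounded estimator and an unknown Gaussian covariance.

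**Lemma 2.** *Let $Q$ and $W\sim N(0,\Lambda)$ be independent, with $cI\preceq\Lambda\preceq CI$ and $E(1+|Q|)^\nu\le Cm^{\nu/2}$. Let $Q+W$ have density $f$ and score $\psi$. The estimator $\check\psi$ of Section 3.2, computed from $N$ copies of $Q+W$ in place of $\sqrt mR$, satisfies*

$$E\int|\check\psi-\psi|^2f\le CT^d/N .$$

*Proof.* Put $l=\lceil2\nu\rceil$ and $\mu=m^{\nu/2}$, so that $T^{d+\nu}=\mu N$. Let $\chi(y)=E(e^{C_1|W|}\mid Q+W=y)$ for a large constant $C_1$. Differentiating the normal density shows that all derivatives of $f$ of order at most $l+1$ are bounded by $C\chi(y)f(y)$ on the unit ball around $y$. In particular, $|\psi|\le C\chi$. Jensen's inequality gives, for every fixed $p\ge1$,

$$\int\chi^p(1+|y|)^\nu f\le C\mu. \tag{S.2}$$

The region $1+|y|>T$ therefore contributes at most $C\mu/T^\nu=CT^d/N$.

Elsewhere $h\le1$. Put $\eta=1/(Nh^df)$. The biases of $\hat f$ and $\hat g$, as estimators of $f$ and $\nabla f$, are at most $C\chi fh^l$. Their variances are at most $C\chi f^2\eta$ and $C\chi f^2\eta/h^2$. We claim that, for a fixed $p$,

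$$E|\check\psi(y)-\psi(y)|^2\le C\chi^p\{h^{2l}+h^{-2}\min(1,\eta)\}. \tag{S.3}$$

Always $|\check\psi-\psi|\le C\chi/h$. This proves (S.3) if $\eta\ge1$, or if $\chi h$ exceeds a small constant. Otherwise $|\psi|\le1/h$ and the bias of $\hat f$ is at most $f/4$. By Chebyshev's inequality, the event $|\hat f-f|>f/2$ has probability at most $C\chi\eta$. Off this event, because projection is a contraction,

$$|\check\psi-\psi|\le2(|\hat g-\nabla f|+|\psi||\hat f-f|)/f .$$

This proves (S.3).

Since $h^{2l}\le\{(1+|y|)/T\}^\nu$, the first term of (S.3) contributes at most $CT^d/N$ by (S.2). For the second, use $\min(1,\eta)\le\eta^{1-a}$ with a small fixed $a>0$. Hölder's inequality and (S.2) bound its contribution by

$$C\mu^aN^{a-1}\Big\{\int_{1+|y|\le T}(1+|y|)^{-\nu a/(1-a)}h^{-d-2/(1-a)}\,dy\Big\}^{1-a}.$$

Because $(d+2)/4<d$, the integral is at most $CT^{d-\nu a/(1-a)}$ for small $a$. The display is then at most $C(T^d/N)(\mu N/T^{d+\nu})^a=CT^d/N$. ∎

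### S2. Proof of Theorem 1

Let $\Pi$ be the orthogonal projection onto the row space of $B_E$, and put $w^0=(I-\Pi)w$. Since $\sigma^2|\Pi w|^2=b^\top\Gamma b$,

$$nv_n=\Omega_{jj}\iota,\qquad\iota=\sigma^2|w^0|^2+b^\top\mathcal I^{-1}b\ \ge\ \sigma^2|w|^2. \tag{S.4}$$

Let $\xi\sim N(0,\Sigma_X)$, $\omega=\Omega e_j$ and $u=-\mathcal I^{-1}b$. For $|\tau|\le\tau_0=K/(n\sqrt{v_n})$, define

$$X=(I+\tau Ju\omega^\top)\xi,\qquad B_\tau^\top=(B^\top+\tau\sigma^2w^0\omega^\top)(I+\tau Ju\omega^\top)^{-1}. \tag{S.5}$$

As $|u|^2+|w^0|^2\le C\iota$, both $|\tau u|$ and $|\tau w^0|$ are $O(n^{-1/2})$. The family thus has the stated size. Along it, $b$ changes by $O(\sqrt{m/n})|w|=o(|w|)$. By (S.1) and (S.4), $v_n$ changes by a factor $1+o(1)$, so we may use its value at $\tau=0$. The Sherman–Morrison formula gives

$$\theta(\tau)=\theta(0)+\frac{\tau nv_n}{1+\tau\omega^\top Ju}.$$

Write $\xi=(\xi_E,\xi_P)$, where $\xi_P$ is observed exactly, and partition $B$ accordingly. Then

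$$Y-B_P^\top\xi_P=B_E^\top\xi_E+\tau\sigma^2w^0\omega^\top\xi+\varepsilon .$$

Apart from independent pure noise, this vector is equivalent to

$$O_1=\xi_E+N(0,\Gamma),\qquad O_2=\tau m^{-1/2}\sigma^2|w^0|\,\omega^\top\xi+N(0,\sigma^2/m),$$

with independent normal errors. We omit $O_2$ if $w^0=0$.

The law of $(O_1,\xi_P)$ is free of $\tau$. Given this pair, $\xi=\hat\xi+Je$, where $\hat\xi$ is the conditional mean, $e\sim N(0,\Gamma_1)$ and $\Gamma_1^{-1}=\Gamma^{-1}+J^\top\Omega J$. The remaining observation is

$$(J^\top X^*-\hat\xi_E,\ O_2)=\tau\bar u\,\omega^\top\hat\xi+(U,0)+(I+\tau\bar u\bar\omega^\top)\bar e .$$

Here $\bar u=(u,m^{-1/2}\sigma^2|w^0|)$, $\bar\omega=(J^\top\omega,0)$ and $\bar e\sim N\{0,\mathrm{diag}(\Gamma_1,\sigma^2/m)\}$.

Let $\Lambda_\tau$ be the covariance of the last term, and let $f_\tau$ be the density of $(U,0)+N(0,\Lambda_\tau)$. With Gaussian covariance $\mathrm{diag}(\Gamma,\sigma^2/m)$, the information in direction $\bar u$ would be exactly $\iota$. The matrix $\Lambda_\tau$ differs from this covariance by a relative error $O(m^{-1}+n^{-1/2})$. Put $\delta=m^{-2/3}$. By (S.1) in dimension $d+1$, the directional information is $\iota\{1+o(1)\}$ for both $\Lambda_\tau$ and $(1-\delta)\Lambda_\tau$.

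We have $d\Lambda_\tau/d\tau=\bar uz^\top+z\bar u^\top$ with $|z|\le C/m$. By the heat equation, the score for $\tau$ is

$$-(\omega^\top\hat\xi)\,\partial_{\bar u}f_\tau/f_\tau+\partial_{\bar u}\partial_zf_\tau/f_\tau .$$

The first term has second moment at most $\Omega_{jj}\iota\{1+o(1)\}$. For the second, split the Gaussian into independent parts with covariances $(1-\delta)\Lambda_\tau$ and $\delta\Lambda_\tau$. Let $\partial_z$ act on the latter and $\partial_{\bar u}$ on the rest of the convolution. The term becomes a conditional expectation of a product of two independent directional scores. Its second moment is at most

$$C\iota\,z^\top(\delta\Lambda_\tau)^{-1}z\le C\iota/(\delta m)=o(\iota).$$

The information in the sample is thus at most $n^2v_n\{1+o(1)\}$, uniformly in $\tau$. Also $\theta'(\tau)=nv_n\{1+o(1)\}$, and the range of $\theta$ has squared length $4K^2v_n\{1+o(1)\}$. Fact (F3) completes the proof. ∎

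### S3. Proofs of Theorem 2 and Corollary 1

The choice of $N$ gives $N=o(n)$, $m^{3/2}\le m^{\alpha_*}=o(N)$, and

$$\sqrt{m/N}\,(N^{-1/2}+m^{-1})=o(n^{-1/2}),\qquad(m^{\alpha_*}/N)^{2/(d+2)}=o(N/n). \tag{S.6}$$

If $X$ is not assumed normal, then also $m/N=o(n^{-1/2})$.

*Step 1: the pilot.* Let $F$ be the instrument vector with no time point deleted. By Assumptions A and B, the least singular value of $E(FX^{*\top})$ is bounded below. Since $E|F|^2|X^*|^2\le C$, the sample version differs from it by $O_p(N^{-1/2})$ in Frobenius norm. Each response row of the population matrix has norm $O(m^{-1/2})$. Hence, with probability tending to one, simultaneously for all $k$,

$$|\tilde\beta(t_k)-\beta(t_k)|\le C\big|P_1[F^{(k)}\{\varepsilon(t_k)-U^\top J^\top\beta(t_k)\}]\big|.$$

The factor in braces is centered and independent of $F^{(k)}$, so the right side has second moment at most $C/N$. The average squared pilot error is therefore $O_p(1/N)$, both on the whole grid and on $\mathcal A$.

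Put $D_{\mathcal S}=L_{\mathcal S}(\tilde B-B)^\top$, with $D_0$ and $D$ corresponding to $L_0$ and $L$. All three matrices are $O_p(N^{-1/2})$. Since $L_{\mathcal S}\tilde B_E^\top=I$,

$$R=U-L\varepsilon+DX,\qquad\tilde X=(I-JD_0)X+JL_0\varepsilon,\qquad Z=HX+JL_{\mathcal A}\varepsilon, \tag{S.7}$$

where $H=I-JD_{\mathcal A}$. The covariance $\sigma^2LL^\top$ equals $\Gamma$ up to a relative error $O_p(N^{-1/2}+m^{-2/3})$. We condition on the first group, on an event of arbitrarily high probability where these bounds hold with fixed constants.

*Step 2: the score.* Let $\psi$ be the score of $R$. For unknown $G$, Lemma 2 gives

$$E|\hat\psi(R)-\psi(R)|^2\le CmT^d/N=C(m^\alpha/N)^{\nu/(d+\nu)}.$$

For large $n$ we have $T\le N/m$, and so $|\hat\psi|\le\sqrt m\,T^{1/4}\le(mN)^{1/4}$.

For known $G$, Lemma 1(i) bounds the mean squared error before projection by $Cm^3/N^2$. By (F1), $E|\psi(R)|^{10}\le Cm^5$, so projection adds at most $Cm^5/(mN)^2=Cm^3/N^2$.

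In both cases, by (S.6), we may also condition on the second group and assume that

$$\|\hat\psi(R)-\psi(R)\|_2=o(\sqrt{N/n}). \tag{S.8}$$

Put $g=\mathcal I^{-1/2}\hat\psi(R)$. By (S.1) and (S.8), $Egg^\top\to I$. Since $|g|\le C(mN)^{1/4}=o(\sqrt n)$, also $P_3gg^\top\to I$ in probability.

Apply Lemma 1(ii) with $A=(\sigma^2LL^\top)^{-1/2}D$, so that $\|A\|\le C\sqrt{m/N}$. Its first assertion gives

$$E(gX^\top)=E(g\psi^\top)D\Sigma_X+o(n^{-1/2}), \tag{S.9}$$

because the remainder is zero for normal $X$ and $O(m/N)$ otherwise. As $\|E(g\psi^\top)\|\le C\sqrt m$, the mean (S.9) tends to zero. The second assertion and Hölder's inequality give, uniformly over unit vectors $u$,

$$\|E\{(u^\top g)^2(XX^\top-\Sigma_X)\}\|\le C(mN)^{1/16}\sqrt{m/N}\to0. \tag{S.10}$$

*Step 3: expansion of $\hat D$.* Put $S=P_3\tilde XZ^\top$. Then

$$\mathcal I^{1/2}(\hat D-D)=(P_3gg^\top)^{-1}\{P_3gZ^\top-(P_3g\hat\psi^\top)DS\}S^{-1}.$$

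Since $L_0L_{\mathcal A}^\top=(\tilde B_E\tilde B_E^\top)^{-1}$, (S.7) gives $S=\Sigma_XH^\top+O_p(N^{-1/2}+m^{-1})$. By (S.8) and the bound on $\hat\psi$, we have $P_3g\hat\psi^\top=E(g\psi^\top)+o_p(\sqrt{N/n})$. Thus (S.6) yields

$$(P_3g\hat\psi^\top)DS=E(g\psi^\top)D\Sigma_XH^\top+o_p(n^{-1/2}).$$

The variable $L_{\mathcal A}\varepsilon$ is independent of $(R,X)$. By (S.9), the right side is therefore $E(gZ^\top)+o_p(n^{-1/2})$. Moreover, $E|g|^2|Z-X|^2\le C(N^{-1}+|\mathcal A|^{-1})\to0$ by (S.10). Hence

$$\mathcal I^{1/2}(\hat D-D)=(P_3-E)(gX^\top)\,\Omega+o_p(n^{-1/2}). \tag{S.11}$$

*Step 4: the remaining directions.* Put $\tilde b=\tilde B_Ew$, $w^\perp=w-L^\top\tilde b$ and $a=(B-\tilde B)w^\perp$. Then $|w^\perp|\le C|w|$ and $|a|\le C\sqrt{m/N}|w|$. Since $\tilde B_Ew^\perp=0$,

$$(r+\tilde B_E^\top R)^\top w=r^\top w^\perp=\varepsilon^\top w^\perp+X^\top a .$$

Also $(B-\tilde B)w=a-D^\top\tilde b$. Substitution into (3.4) gives

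$$(\hat B-B)w=(P_3\tilde X\tilde X^\top)^{-1}P_3[\tilde X\{\varepsilon^\top w^\perp+(X-\tilde X)^\top a\}]-(\hat D-D)^\top\tilde b. \tag{S.12}$$

By (S.7), $P_3\tilde X\tilde X^\top=\Sigma_X+o_p(1)$ and $P_3\tilde X(X-\tilde X)^\top=O_p(N^{-1/2}+m^{-1})$. The term containing $a$ is thus $o_p(|w|/\sqrt n)$ by (S.6). Since $L_0w^\perp=0$, the variable $(\tilde X-X)\varepsilon^\top w^\perp$ is centered, and its second moment is $o(|w|^2)$. We may therefore replace $\tilde X\varepsilon^\top w^\perp$ by $X\varepsilon^\top w^\perp$.

*Step 5: the limit.* Let $w^1$ be the projection of $w$ onto the null space of $L$. Both $\tilde B_E$ and $\tilde B_{E,\mathcal A^c}$ are within $o(\sqrt m)$ of $B_E$. Hence $w^\perp$, $w^1$ and $w^0$ differ by $o(|w|)$. Also $|\tilde b-b|\le C\sqrt{m/N}|w|=o(|w|)$. By (S.4), (S.11) and (S.12),

$$\hat\theta-\theta=(P_3-E)\zeta+o_p(\sqrt{v_n}),\qquad\zeta=(e_j^\top\Omega X)(\varepsilon^\top w^1-b^\top\mathcal I^{-1/2}g).$$

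The variable $\varepsilon^\top w^1$ is independent of $(R,X)$. Thus (S.9) and (S.10) give $\mathrm{Var}(\zeta)=nv_n\{1+o(1)\}$. Truncating $|X|$ at $C\sqrt{\log n}$ shows that

$$E\zeta^4/(nv_n)^2\le C\sqrt{mN}\log^2n=o(n).$$

Lyapunov's theorem proves Theorem 2.

For the corollary, (S.11) and (S.12) give

$$|(\hat B-B)w|\le O_p(1)\{\sqrt{v_n}+|P_3\tilde X\varepsilon^\top w^\perp|\},$$

with a random factor that does not depend on $w$. The last average has conditional second moment at most $C|w|^2/n$. Put $w=w(t)$, square, integrate over $t$, and add the approximation error. ∎

### S4. Proof of Theorem 3

*The error laws.* Fix symmetric, compactly supported densities $g_0$ and $g_1$ with smooth square roots and covariances $\Sigma$ and $\Sigma/2$. Choose $g_1$ to vanish near the origin and to be a positive constant on some cube. For a number $\kappa$ chosen below and bounded away from zero, put

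$$p=\kappa/m,\qquad T_1=p^{-1/\nu},\qquad z^2=\frac{1-p^{1-2/\nu}/2}{1-p}.$$

We keep $p$ below a small constant $p_0$. The density

$$(1-p)z^{-d}g_0(x/z)+pT_1^{-d}g_1(x/T_1)$$

has mean zero, covariance $\Sigma$ and bounded $\nu$th moment. The supports of its inner and outer components are at distance at least one.

This density equals a constant $q_0\asymp pT_1^{-d}$ on a cube with side of order $T_1$. Place in that cube $N_c\asymp(T_1/\delta)^d$ disjoint cells of side $\delta=C_1m^{-1/2}$, with centers $x_l$. Fix a nonzero smooth function $\varphi$, supported inside the centered unit cube, with $|\varphi|\le1/2$ and vanishing moments of orders $0,1,2$. For signs $a=(a_l)$, obtain a density $g_a$ by adding

$$q_0\sum_la_l\,\varphi\{(x-x_l)/\delta\}.$$

Each $g_a$ has mean zero and covariance $\Sigma$, and satisfies Assumption C with a fixed constant.

*Information when the signs are known.* For a unit vector $u$, put

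$$\varphi_1(x)=-\delta^{-1}\sum_la_l(\partial_u\varphi)\{(x-x_l)/\delta\}.$$

Integration by parts gives

$$E\partial_u\varphi_1(U)=N_cq_0\delta^{d-2}\int(\partial_u\varphi)^2\ge cp\delta^{-2}.$$

Now add $e\sim N(0,\Gamma)$, where $\|\Gamma\|\le C/m$. The contribution of the outer component changes by at most $Cp\delta^{-3}E|e|\le Cp\delta^{-2}/C_1$. The inner component contributes an amount exponentially small in $m$. Similarly, $E\varphi_1(U+e)^2\le Cp\delta^{-2}$. Fix $C_1$ large and apply (F2) to a small multiple of $\varphi_1$. This gives a constant $c_1>0$ such that

$$\mathcal I\succeq c_1\kappa I\quad\text{for all }a. \tag{S.13}$$

If $\kappa$ is constant, then $U+e$ converges weakly, uniformly in $a$, to a fixed rescaling of $g_0$. Let $\mathcal I_0$ be the information of that limit. In (F2), add to the multiple of $\varphi_1$ a fixed test function that is nearly optimal for the limit. The two supports are eventually disjoint, so the contributions add. Compactness of the unit sphere then gives

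$$\mathcal I\succeq\mathcal I_0+\{c_1\kappa-o(1)\}I. \tag{S.14}$$

*Information when the signs are unknown.* Use the path (S.5) without its $w^0$ term, with a bounded $u$ chosen below and $\tau_0=O(n^{-1/2})$. Let $\mathcal P_n$ consist of all pairs $(\tau,a)$. Along this family, $\Omega$ and $b$ change by $o(1)$, and $\theta'(\tau)=-\Omega_{jj}b^\top u\{1+o(1)\}$.

Give the signs the uniform prior and reveal the $\xi_i$. The responses then carry no information, and the remaining data are $U_i+\tau u\,\omega^\top\xi_i$. The $\xi_i$ are centered, mutually independent, and independent of $(U_1,\dots,U_n)$. The information for $\tau$ in the mixture is therefore

$$n\Omega_{jj}\,u^\top E(\bar\psi\bar\psi^\top)u,$$

where $\bar\psi$ is the score of the conditional density of $U_1$ given $U_2,\dots,U_n$.

Since $g_a$ is affine in $a$, this conditional density is $g_{\bar a}$, where $\bar a$ is the posterior mean. The likelihood factorizes over cells, so $\bar a_l=0$ unless cell $l$ contains one of $U_2,\dots,U_n$. This event has probability at most

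$$nq_0\delta^d\le Cnp^{1+d/\nu}m^{-d/2}=C\kappa^{1+d/\nu}/\rho_n .$$

Cell $l$ contributes at most $C\bar a_l^2q_0\delta^{d-2}I$ to the information of $g_{\bar a}$. Summing over the cells gives

$$E(\bar\psi\bar\psi^\top)\preceq z^{-2}\mathcal I(g_0)+C\big(p+\kappa^{2+d/\nu}/\rho_n\big)I, \tag{S.15}$$

where $\mathcal I(g_0)$ is the information of $g_0$.

*Part (i).* Take $\kappa$ to be a sufficiently small constant. For large $n$, the right side of (S.15) is then at most $\mathcal I_1=\mathcal I_0+c_1\kappa I/2$. Put $u=-\mathcal I_1^{-1}b$, $v_n'=\Omega_{jj}b^\top\mathcal I_1^{-1}b/n$ and $\tau_0=K/(n\sqrt{v_n'})$. By (F3), the maximal risk with loss truncated at $5K^2v_n'$ is at least

$$\{1-o(1)\}\,v_n'K^2/(K^2+\pi^2).$$

By (S.14), $|w|\to0$ and $\liminf|b|>0$, there is $\eta>0$, independent of $K$, such that eventually $v_n\le v_n'/(1+\eta)$ throughout $\mathcal P_n$. Taking $K$ large proves (i), with truncation level $5K^2(1+\eta)$.

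*Part (ii).* Take $\kappa=p_0\kappa_n$, $u=-b$ and $\tau_0=n^{-1/2}$. Then (S.15) is bounded, and (F3) gives the probability bound. By (S.13), $nv_n\le C(m^{-1}+\kappa^{-1})\le C/\kappa_n$. ∎

### S5. Proof of Theorem 4

*Part (i).* Since $B=VV^\top B$, the pair $(Y,V^\top X^*)$ follows (2.1) with covariates $V^\top X$ and errors $V^\top U$. By Theorem 2, it suffices to show that the information $\mathcal I$ of $V^\top U+e$ satisfies $\mathcal I\succeq c\gamma_mI$. Here $e$ is normal, with covariance eigenvalues of order $1/m$. For $k_{\mathcal V}\ge3$, the bound follows from the Cramér–Rao inequality.

For $a=Vy\in\mathcal V$, fact (F1) gives $u^\top\mathcal Iu\ge(y^\top u)^2i_a$, where $i_a$ is the information of the scalar $a^\top U+y^\top e$. Let $f$ be its density, with the origin placed at the left endpoint of the support of $a^\top U$. Let $\varrho\asymp m^{-1/2}$ be the standard deviation of $y^\top e$.

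If $a$ has one nonzero entry, then $f\asymp1$ and $f'\ge c/\varrho$ on $[0,\varrho]$, so $i_a\ge c\sqrt m$. If $a$ has two, the unsmoothed density rises linearly from its endpoint. Then $f(x)\le Cx$ and $f'(x)\ge c$ on $[\varrho,c']$ for a small constant $c'$, so $i_a\ge c\log m$. Applying these bounds to a basis of $\mathcal V$ whose vectors have at most $k_{\mathcal V}$ nonzero entries proves (i).

*An upper bound on information.* Put $k=\min(k_{\mathcal V},3)$. The vectors of $\mathcal V$ with fewer than $k$ nonzero entries do not span $\mathcal V$. Choose a unit vector $u\in\mathcal V$ orthogonal to all of them. Let $V_\perp$ be an orthonormal basis matrix of $\mathcal V^\perp$. We claim that, for fixed $c>0$ and independent standard normal vectors $W$ and $W'$, the information of

$$U+cm^{-1/2}W+cV_\perp W' \tag{S.16}$$

in direction $u$ is at most $C\gamma_m$.

A standard normal variable has the law of $S\zeta$, where $S^2\sim\chi_7^2$ and, independently, $\zeta$ has density proportional to $(1-x^2)_+^2$. This is the polar decomposition in $\mathbb R^7$. Represent each coordinate of $W$ and $W'$ in this way, and condition on the scales $S$. By convexity, it suffices to bound the expected conditional information.

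We use the following theorem of Borell (1975) and Brascamp and Lieb (1976). If a density on $\mathbb R^l$ has a concave $1/p$th power on its convex support, then its image under a linear surjection onto $\mathbb R^d$ has a concave $1/(p+l-d)$th power. The joint density of $U$ and the $\zeta$'s has this property, because geometric means of nonnegative concave functions are concave. Hence the conditional density $f$ of (S.16), which is continuously differentiable, has $f^{1/p'}$ concave on its support for a fixed $p'$.

This support is a sum of segments parallel to the coordinate axes and to the columns of $V_\perp$. Its facet normals therefore lie in a fixed finite symmetric set $\mathcal N$ of unit vectors. Let $\Delta_a(x)$ be the distance from $x$ to the supporting hyperplane with outer normal $a$. If $x\pm tu$ both lie in the support, concavity and nonnegativity give $|\partial_u\log f(x)|\le p'/t$. Thus

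$$|\partial_u\log f(x)|\le p'\max_{a\in\mathcal N}\frac{|a^\top u|}{\Delta_a(x)}. \tag{S.17}$$

At the random point (S.16), $\Delta_a$ is a sum of independent nonnegative terms, one for each segment not orthogonal to $a$. If $a\notin\mathcal V$, one of these terms is distributed as a fixed positive multiple of $S(1-\zeta)$. Since $E\{S(1-\zeta)\}^{-2}<\infty$, we get $E\Delta_a^{-2}\le C$.

If $a\in\mathcal V$ and $a^\top u\ne0$, then $a$ has at least $k$ nonzero entries. Hence $\Delta_a$ stochastically dominates a fixed multiple of $E_1+\dots+E_k+y$. Here the $E_l$ are uniform on $[0,1]$ and $y=m^{-1/2}S(1-\zeta)$, all independent. Given $y$, the inverse second moment of this sum is at most $C/y$, $C(1+|\log y|)$ or $C$, for $k=1$, $2$ or $3$ respectively. Thus $E\Delta_a^{-2}\le C\gamma_m$, and (S.17) proves the claim.

*Part (ii).* Let $\xi\sim N(0,I)$. For $|\tau|\le(n\gamma_m)^{-1/2}$, put

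$$X=(I+\tau uu^\top)\xi,\qquad B_\tau=(I+\tau uu^\top)^{-1}B .$$

The columns of $B_\tau$ remain in $\mathcal V$, and the law of $Y$ is free of $\tau$. Given $Y$, the vector $\xi$ is normal with mean $\hat\xi$ and covariance $(I+BB^\top/\sigma^2)^{-1}$. Therefore, conditionally,

$$X^*=(I+\tau uu^\top)\hat\xi+U+N(0,\Lambda_\tau).$$

The matrix $\Lambda_\tau$ is the identity on $\mathcal V^\perp$. On $\mathcal V$, its eigenvalues are of order $1/m$ and its derivative in $\tau$ is $O(1/m)$.

The part of the score due to $\Lambda_\tau$ has second moment at most the information of the family $N(0,\Lambda_\tau)$, which is $O(1)$. For small $c$, $\Lambda_\tau$ dominates the Gaussian covariance in (S.16). By (F1) and the claim, the part due to the mean has second moment at most $C\gamma_mE(u^\top\hat\xi)^2\le C\gamma_m$. The information in the sample is thus $O(n\gamma_m)$.

Choose $j$ with $u_j\ne0$, and choose $w$ with $Bw=u$ and $|w|^2\le C/m$. Then $\theta(\tau)=u_j/(1+\tau)$, and (F3) gives the probability bound.

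Finally, along the path the $j$th coefficient function is a fixed function plus $\theta(\tau)\,u^\top\beta(t)$. Any estimator of it with $L_2$ error $\eta$ therefore yields, by projection, an estimator of $\theta$ with error at most $\eta/\|u^\top\beta\|_{L_2}$. This proves the $L_2$ statement. ∎
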